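# Strong completeness and the codimension of unfaithfulness in positive discrete Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that if every variable of a discrete Bayesian network has at least $r$ states, then the positive distributions unfaithful to the graph form a set of codimension at least $r(r-1)/2$, whatever the graph. The least possible codimension is determined exactly for every number of variables and every $r$, and a chain attains it. Thus d-separation remains strongly complete on every nonempty smooth class of positive distributions of smaller codimension, and this threshold cannot be raised.

## 1 INTRODUCTION

The rule of d-separation reads independence facts from a directed acyclic graph (Pearl 1988). Geiger et al. (1990) showed that it finds every independence statement which the graph entails. Meek (1995) extended this to conjunctions and disjunctions of such statements for each fixed discrete statespace. He did so by proving that the unfaithful distributions, those with an independence that d-separation does not predict, have Lebesgue measure zero. Spirtes et al. (1993) give the Gaussian analogue.

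Meek's argument uses only one of the equations that an unpredicted independence must satisfy, so it shows that the unfaithful set has codimension at least one. Later work has extended the conclusion to parameters of finite precision (Meek and Chickering 2003) and to nonparametric models (Boeken et al. 2024). Other work measures the nearly unfaithful distributions (Uhler et al. 2013, Lin et al. 2014 and Klimova et al. 2015). I know of no earlier bound better than one on the codimension of the unfaithful set of an arbitrary graph.

This codimension is the number of parameters that must be tuned to produce a violation. Independence of two variables with $r$ states amounts to $(r-1)^2$ equations, which suggests that $(r-1)^2$ parameters are needed. That count fails for a chain, where independence of the endpoints means that a product of matrices vanishes. The codimension of that condition was computed by Pepin Lehalleur and Rimányi (2024) for deep linear networks, following work of Aoyagi (2024). For a long chain it is $r(r-1)/2$.

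The new result of this paper is the matching lower bound for positive distributions. No arrangement of colliders, cancelling paths and conditioning variables produces a violation more cheaply than a chain with the same number of vertices.

## 2 STRONG COMPLETENESS UNDER CONSTRAINTS

In the theorems, $G$ is a directed acyclic graph with $n\ge2$ vertices, and each variable $v$ has a fixed finite number $r_v\ge r\ge2$ of states. Let $\Theta$ be the set of all choices of strictly positive conditional probability tables for $G$. It is an open convex subset of an affine space. Its points correspond diffeomorphically to the positive distributions that factor according to $G$. *The chain* is the graph $V_1\to\cdots\to V_n$ with exactly $r$ states at each vertex.

A *sentence* is built from statements $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ by finite conjunction and disjunction. Say that d-separation is *strongly complete on* $\mathcal M\subseteq\Theta$ if the sentences true throughout $\mathcal M$ are exactly those derivable by d-separation, $\wedge$-introduction and $\vee$-introduction. A point of $\Theta$ is *faithful* if its independence statements are exactly the d-separations of $G$.

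**Theorem 1 (Meek)** *Almost every point of $\Theta$ is faithful, and d-separation is strongly complete on $\Theta$.*

A modeler often knows more than the graph. Some table entries may be tied, or some marginal probabilities may be given. How many such constraints can be imposed before d-separation misses a consequence? The answer is governed by the number

$$
\kappa(n,r)=\tfrac12\min\Big\{(r-1)^2+\sum_{i=1}^{n-1}m_i^2\;:\;m_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^{n-1}m_i=r-1\Big\}.
$$

The minimum occurs when the $m_i$ are as equal as possible. For instance, $\kappa(2,r)=(r-1)^2$ and $\kappa(3,r)=\lceil 3(r-1)^2/4\rceil$. In general

$$
\kappa(n,r)\ge\binom r2,\qquad\text{with equality when } n\ge r .
$$

**Theorem 2 (Strong completeness under constraints)** *Let $\mathcal M$ be a nonempty smooth submanifold of $\Theta$ of codimension less than $\kappa(n,r)$. Then almost every point of $\mathcal M$, with respect to surface measure, is faithful, and d-separation is strongly complete on $\mathcal M$. For the chain there is a nonempty smooth submanifold of codimension $\kappa(n,r)$ throughout which $V_1\perp\!\!\!\perp V_n$ holds.*

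Nothing is assumed about the form of the constraints. With ten states per variable, any 44 consistent smooth equations with independent gradients leave d-separation strongly complete, in every graph. On a chain of ten variables, 45 constraints can defeat it.

## 3 THE CODIMENSION OF UNFAITHFULNESS

Let $U\subseteq\Theta$ be the set of unfaithful points. It is a finite union of zero sets of polynomials, so it is closed in $\Theta$ and has a well-defined dimension. Theorem 2 rests on the next two results.

**Theorem 3 (Codimension)** *For every directed acyclic graph on $n\ge2$ variables, each with at least $r$ states, $U$ has codimension at least $\kappa(n,r)$ in $\Theta$.*

**Theorem 4 (Sharpness; after Pepin Lehalleur and Rimányi)** *For the chain, both $U$ and the subset of $\Theta$ on which $V_1\perp\!\!\!\perp V_n$ have codimension exactly $\kappa(n,r)$.*

The ternary chain $V_1\to V_2\to V_3$ shows where the saving comes from. One constraint makes the three rows of the table of $V_2$ collinear. Two more make the table of $V_3$ annihilate the direction of that line. These three constraints enforce all four equations of $V_1\perp\!\!\!\perp V_3$.

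A measure zero theorem concerns a distribution that is drawn once. It gives no protection when parameters drift or are adjusted by a controller, since a moving point can cross a hypersurface. The codimension says how much freedom of movement is safe.

**Theorem 5 (Moving parameters)** *Let $f:[0,1]^k\to\Theta$ be Lipschitz, with $k<\kappa(n,r)$. For almost every sufficiently small shift $\eta$ of the parameters, all of the points $f(t)+\eta$ are faithful. For the chain and $k=\kappa(n,r)$, there is an affine $f$ every sufficiently small shift of which meets $U$.*

In particular, the faithful positive distributions form a connected set when $r\ge3$: join two of them by a segment and shift it slightly. This fails for every binary network with an edge, since the covariance across that edge can have either sign and cannot vanish at a faithful point.

## 4 FINAL REMARKS

Positivity cannot be dropped. If a root with $r$ states has a child, then making the root constant violates faithfulness at a cost of only $r-1$ constraints.

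Theorem 3 concerns exact violations. Whether the probability of a dependence smaller than $\varepsilon$ decays with the same exponent is left open.

The codimension for each individual graph is also left open. I conjecture that, when all variables have the same number of states and the graph has an edge, it is attained by a statement with an empty conditioning set.

## 5 APPENDIX A — PROOF SKETCHES

This appendix outlines the proof of Theorem 3. Full proofs are in Appendix B.

The statement $A\perp\!\!\!\perp B\mid\mathbf C$ says that the table $P(A,B\mid\mathbf c)$ has rank one for every value $\mathbf c$. The proof bounds the cost of every intermediate loss of rank. Along a long chain, successive losses cost $1,2,\dots,r-1$ constraints.

**Claim 1** *In any graph, a violation costs at least as much as it does in a chain with one state fewer per variable.*

Perturb the tables along a d-connecting path and along the directed paths from its colliders to $\mathbf C$. One state of each variable is spent on keeping the row sums equal to one. The leading term of the perturbed distribution is a sum of products of unconstrained arrays, with positive weights supplied by the rest of the network. Sections 6.2–6.4 bound the codimension whatever these weights are.

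**Claim 2** *The missing state can be recovered by induction on the graph.*

Remove a vertex with no children. If it is $A$ or $B$, linear algebra suffices. If it belongs to $\mathbf C$, the violation must occur at each of its values. The constraints for the different values make up the loss in Claim 1, which is at most $r-1$. Removing the vertex may cut the d-connecting path, so the induction treats several pairs of variables at once.

## 6 APPENDIX B — PROOFS

Put $d=r-1$ and $[k]=\{1,\dots,k\}$. Variable $v$ takes values in $[r_v]$. A table has one row for each configuration of the parents and one column for each value of the child. Every vertex counts as its own ancestor.

### 6.1 Dimension counts

All sets below are semialgebraic if real and constructible if complex. The empty set has infinite codimension, and a finite union has the least codimension of its members. A *cone* is the complex zero set of some homogeneous polynomials of positive degree. I use the following standard facts (Bochnak et al. 1998 and Harris 1992).

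**(D1)** Let $Z\subseteq E\times E'$, and let $\Sigma_k$ be the set of points of $E$ over which the fibre of $Z$ has codimension $k$. Then $\operatorname{codim}Z=\min_k(\operatorname{codim}\Sigma_k+k)$. A polynomial map does not raise the dimension of a set, and preserves it if the map is finite-to-one on that set.

**(D2)** The real dimension of the real zero set of some polynomials is at most the complex dimension of their complex zero set.

**(D3)** For $0\le k\le\min(a,b)$, the $a\times b$ matrices of rank $k$ have codimension $(a-k)(b-k)$. So do those of rank at most $k$.

**(D4)** If $X$ is a cone and $E$ is a linear subspace, the codimension of $X\cap E$ in $E$ is at most $\operatorname{codim}X$.

Passing to leading terms and restricting to subspaces are familiar devices in the study of the analytic and geometric rank of tensors (Lovett 2019 and Kopparty et al. 2020). The first takes the following form here.

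**Lemma 6** *Let $M$ be a polynomial map of degree at most $D\ge1$, and let $M^*$ be its homogeneous part of degree $D$. For every cone $X$,*
$$\operatorname{codim}M^{-1}(X)\ge\operatorname{codim}(M^*)^{-1}(X).$$

**Proof** — The preimage of $X$ under the homogeneous polynomial map $(x,t)\mapsto t^DM(x/t)$ is a cone. It contains $(tx,t)$ whenever $M(x)\in X$, so its codimension is at most that of $M^{-1}(X)$. Its intersection with $t=0$ is $(M^*)^{-1}(X)$. Apply (D4). □

### 6.2 The cost of losing rank

For integers $0\le e\le j\le d$ and $N\ge0$, define

$$
\gamma_N(e,j)=\min\Big\{\sum_{i=1}^N(e_i-e_{i-1})e_i\;:\;e=e_0\le e_1\le\dots\le e_N=j\Big\},
$$

where the $e_i$ are integers and an empty minimum is infinite. Set $\gamma_N(e,j)=0$ for $j<e$. Writing $m_i=e_i-e_{i-1}$ shows that

$$\kappa(n,r)=\gamma_{n-1}(0,d).$$

Repeating a term of a sequence, or truncating its terms to a smaller interval, does not raise the sum. Hence $\gamma_N(e,j)$ is nonincreasing in $N$ and $e$, and nondecreasing in $j$. Together with concatenation of sequences, this gives

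$$
\gamma_{N+N'}(e,j)\le\gamma_N(e,e')+\gamma_{N'}(e',j)\qquad(0\le e,e',j\le d).\tag{1}
$$

For $e\le j$ the definition also gives

$$
\gamma_1(e,j)=(j-e)j,\qquad \gamma_N(e,j)\ge j-e,\qquad \gamma_N(e+d-j,d)\ge\gamma_N(e,j).\tag{2}
$$

Let $X$ be a cone in a complex vector space $\mathcal E$. For a linear map $T:\mathbb C^m\to\mathcal E$, put

$$\operatorname{rk}_XT=\operatorname{codim}T^{-1}(X).$$

This is the ordinary rank when $X=\{0\}$.

When $m=d$, call $I\subseteq[d]$ *free* if $T^{-1}(X)$ meets the coordinate subspace $\mathbb C^I$ only at $0$. Call $T$ *$j$-deficient* if some inclusion-maximal free set has at most $d-j$ elements. Two sufficient conditions will be used.

- If $\operatorname{rk}_XT\le d-j$, then $T$ is $j$-deficient, by (D4).
- If $T$ sends every basis vector into $X$, then $T$ is $d$-deficient, since only $\emptyset$ is free.

**Lemma 7** *Let $\ell\ge1$ and $0\le e,j\le d$. For each $y\in[d]^\ell$, let $T_y:\mathbb C^m\to\mathcal E$ be linear with $\operatorname{rk}_XT_y\ge d-e$. Given $\psi_1,\dots,\psi_d\in\mathbb C^m$ and $d\times d$ matrices $Y_2,\dots,Y_\ell$, let $T:\mathbb C^d\to\mathcal E$ send the $t$-th basis vector to*

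$$
\sum_{y:\,y_\ell=t}\ \prod_{i=2}^{\ell}Y_i(y_{i-1},y_i)\;T_y\psi_{y_1}.\tag{3}
$$

*The parameters $(\psi,Y)$ for which $T$ is $j$-deficient form a set of codimension at least $\gamma_\ell(e,j)$.*

**Proof** — Assume $j>e$, and first let $\ell=1$. Fix $I$ with $|I|\le d-j$, fix $\psi_t$ for $t\in I$, and put $S=T(\mathbb C^I)$.

Suppose that $I$ is a maximal free set and $t\notin I$. Then $T^{-1}(X)$ contains a nonzero vector supported on $I\cup\{t\}$, and its $t$-th coordinate is nonzero. So $\psi_t$ lies in the projection to $\mathbb C^m$ of the cone

$$K_t=\{(p,\sigma)\in\mathbb C^m\times S:\ T_tp+\sigma\in X\}.$$

By (D4) applied to the subspace $\sigma=0$, this cone has codimension at least $d-e$. Its dimension is therefore at most $m+(d-j)-(d-e)$. Thus each of at least $j$ vectors $\psi_t$ is confined to a fixed set of codimension at least $j-e$. Taking the union over $I$ gives the bound $(j-e)j$.

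Now let $\ell>1$. Let $T^{(t)}$ be the map built in the same way, with $\ell-1$ indices, from the maps $T_{(y_1,\dots,y_{\ell-1},t)}$. Then (3) is $T^{(t)}$ applied to the $t$-th column of $Y_\ell$. Let $e'$ be the least nonnegative integer such that $\operatorname{rk}_XT^{(t)}\ge d-e'$ for all $t$.

By induction, the parameters other than $Y_\ell$ that give a particular $e'$ have codimension at least $\gamma_{\ell-1}(e,e')$. Over each of them, the case $\ell=1$ confines $Y_\ell$ to codimension at least $\gamma_1(e',j)$. Apply (D1) and (1). □

A *comb* has indices $x_0,\dots,x_N\in[d]$, with $N\ge1$, and one *link* for each $i\in[N]$. A link is of one of two kinds.

- A *plain* link carries a factor $\psi(x_{i-1},x_i)$.
- A link with a *tail* of size $\ell\ge1$ has its own further indices $y_1,\dots,y_\ell\in[d]$. It carries the factor $\psi_{y_1}(x_{i-1},x_i)\prod_{h=2}^\ell Y_h(y_{h-1},y_h)$.

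Each link has its own arrays, whose entries are the complex parameters of the comb. Fix a nowhere zero function $W$ of all the indices. For an assignment $c$ to the last indices of the tails, let $M_c(x_0,x_N)$ be the sum, over all remaining indices, of $W$ times the product of the factors.

**Lemma 8** *Suppose that $N$ and all tail sizes are at most $L$, and let $0\le j\le d$. The parameters for which $\operatorname{rank}M_c\le d-j$ for every $c$ form a set of codimension at least $\gamma_L(0,j)$.*

**Proof** — Use induction on the number of tails, for all $W$ at once. If there are none, apply Lemma 7 with $X=\{0\}$, $e=0$, $y=(x_1,\dots,x_N)$ and $T_y=\operatorname{diag}W(\cdot,y)$.

Otherwise choose a link with a tail, of size $\ell$, and let $\eta$ denote the parameters of the other links. Let $\mathcal E$ be the space of families of $d\times d$ matrices indexed by the last indices of the other tails. Let $X$ be the cone of families whose members all have rank at most $d-j$.

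For $y\in[d]^\ell$, make the chosen link plain and substitute $y$ into $W$. The matrices of this smaller comb depend linearly on the array of the chosen link. This defines a map $T_y^\eta:\mathbb C^{d\times d}\to\mathcal E$. By induction and (D1), the set of $\eta$ with $\min_y\operatorname{rk}_XT_y^\eta=k$ has codimension at least $\gamma_L(0,j)-k$.

The condition on the original comb says that all $d$ vectors (3) lie in $X$. By Lemma 7, its fibre over such an $\eta$ has codimension at least $\gamma_\ell(\max(d-k,0),d)$. If $k\le d$, this is at least $k$ by (2). If $k>d$, it equals $\gamma_\ell(0,d)\ge\gamma_L(0,j)$. In both cases (D1) gives the result. □

### 6.3 Systems of d-connected pairs

A path between $A,B\notin\mathbf C$ is *d-connecting* given $\mathbf C$ if its colliders are ancestors of $\mathbf C$ and its other vertices are outside $\mathbf C$. The one-vertex path is allowed when $A=B$. A *tail* of a collider is a directed path from it, possibly a single vertex, whose last vertex is its only vertex in $\mathbf C$.

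A *witness* is a d-connecting path together with a tail for each collider, such that the tails are disjoint and meet the path only at their first vertices. The next lemma is known (compare Lemma 9 of Meek 1995), and a proof is included for completeness.

**Lemma 9 (Geiger et al.)** *Every d-connected pair has a witness.*

**Proof** — Choose a d-connecting path and tails with the least sum of lengths.

Suppose the tail of a collider $D$ meets the path again, first at $x$. Replace the part of the path between $D$ and $x$ by that piece of the tail. Then $D\notin\mathbf C$ ceases to be a collider. If $x\in\mathbf C$, it was a collider and remains one. If $x$ is a collider of the new path, give it the rest of the tail. The new path is d-connecting and the sum of lengths is smaller, a contradiction.

Suppose next that the tails of $D$ and $D'$ meet, and let $x$ be the first common vertex along the tail of $D$. Replace the part of the path between them by $D\to\cdots\to x\leftarrow\cdots\leftarrow D'$, and give $x$ the rest of the tail of $D$. Again the sum is smaller. □

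Take a set $\mathbf C$ and pairs $(A_1,B_1),\dots,(A_s,B_s)$ of vertices outside it, called *endpoints*. Let $H$ be the set of ancestors of $\mathbf C$ and of the endpoints. The *family* of a vertex consists of that vertex and its parents. Let $\Gamma$ be the undirected graph on $H\setminus\mathbf C$ that joins two vertices when both belong to the family of some member of $H$.

For a single pair, d-connection given $\mathbf C$ is equivalent to connection in $\Gamma$ (Lauritzen et al. 1990). Two further facts are needed.

**(S1)** Given $\mathbf C=\mathbf c$, the components of $\Gamma$ are mutually independent. Indeed, each factor of the distribution of $H$ involves at most one component.

**(S2)** If a component $K$ of $\Gamma$ contains $A_i$, $B_i$ and no other endpoint, then $A_i$ and $B_i$ are d-connected given $\mathbf C$. Indeed, a directed path in $H$ that starts in $K$ stays in $K$ until it enters $\mathbf C$. So $K$ consists of ancestors of $\mathbf C\cup\{A_i,B_i\}$. Each edge within $K$ comes from the family of a member of $K\cup\mathbf C$, so the criterion for a single pair applies.

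The pairs form a *system* given $\mathbf C$ if each pair is d-connected given $\mathbf C$ and endpoints of different pairs lie in different components of $\Gamma$.

Witnesses for different pairs of a system are disjoint. To see this, note that a witness lies in $H$ and that its vertices outside $\mathbf C$ lie in one component. Each of its vertices in $\mathbf C$ has a parent in that component, and hence has no parent in any other component.

Write $Q_i(\mathbf c)$ for the matrix $P(A_i,B_i\mid\mathbf C=\mathbf c)$. If $A_i=B_i$, this is a diagonal matrix of rank at least $r$. The *defect* of the system at $\theta\in\Theta$ is

$$
\operatorname{def}(\theta)=\min_{\mathbf c}\ \max_i\ \max\{0,\ r-\operatorname{rank}Q_i(\mathbf c)\}\in\{0,\dots,d\}.
$$

### 6.4 A bound that loses one state

**Lemma 10** *Choose witnesses for the pairs of a system, and suppose that their union $F$ has at most $L$ edges. Fix a value $\mathbf c_0$ of the members of $\mathbf C$ outside $F$, and let $1\le j\le d$. Let $Z$ be the set of $\theta\in\Theta$ such that, for every $\mathbf c$ extending $\mathbf c_0$, some $Q_i(\mathbf c)$ has rank at most $r-j$. Then $\operatorname{codim}Z\ge\gamma_L(0,j-1)$.*

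**Proof** — If $F$ has no edges, then $Z$ is empty. Otherwise consider the values $\mathbf c$ that extend $\mathbf c_0$ and lie in $[d]$ on $\mathbf C\cap F$. For $a,b\in[d]$ put

$$
M_{\mathbf c}(a,b)=P\big(A_1=a,\ \ B_i=A_{i+1}\in[d]\text{ for all }i<s,\ \ B_s=b,\ \ \mathbf C=\mathbf c\big).
$$

By (S1), $M_{\mathbf c}$ is $P(\mathbf c)$ times the product of the leading $d\times d$ blocks of the $Q_i(\mathbf c)$. On $Z$, every $M_{\mathbf c}$ therefore has rank at most $r-j=d-(j-1)$.

Call a vertex $v$ *active* if some edge of $F$ points to it. For each active $v$, take an array $\delta_v$ indexed by values in $[d]$ of $v$ and of its parents in $F$. Turn it into a perturbation $\hat\delta_v$ of the table of $v$ as follows. In each row where the parents in $F$ have values in $[d]$, put the corresponding entries of $\delta_v$ in the first $d$ columns, and minus their sum in column $r_v$. Put zeros everywhere else.

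The map $\delta\mapsto\hat\delta$ is linear and injective, and the perturbations have zero row sums. By (D1) it is enough to bound the codimension of $Z$ in each slice $\{\theta^0+\hat\delta\}$ with $\theta^0\in\Theta$. By (D2) we may take $\delta$ to be complex and use the rank condition on the $M_{\mathbf c}$.

On a slice, each $M_{\mathbf c}$ is affine in each $\delta_v$. Its part $M^*_{\mathbf c}$ of degree equal to the number of active vertices is obtained by replacing every active table by $\hat\delta_v$. Each vertex of $F$ is an endpoint, the end of a tail, or a parent in $F$ of an active vertex. So only configurations in which all vertices of $F$ have values in $[d]$ contribute to $M^*_{\mathbf c}$.

Summing the product of the inactive tables over the variables outside $F$ gives a positive function $W$ of the variables in $F$. Hence the $M^*_{\mathbf c}$ are the matrices of a comb. Its indices $x_0,\dots,x_N$ are the values of the endpoints and other noncolliders along the paths, with the value of $B_i$ identified with that of $A_{i+1}$. An edge between two such vertices gives a plain link, and a collider gives a link with a tail. Lemmas 6 and 8 complete the proof. □

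### 6.5 The exact bound

**Lemma 11** *For a system of $s\ge1$ pairs in a graph with $n$ vertices, and for $0\le j\le d$,*
$$\operatorname{codim}\{\theta\in\Theta:\operatorname{def}(\theta)\ge j\}\ge\gamma_{n-s}(0,j).$$

**Proof** — Use induction on $n\ge1$, and assume $j\ge1$. Vertices outside $H$ can be deleted, so assume that there are none. Let $z$ be a vertex with no children. It is an endpoint or a member of $\mathbf C$. Write $\phi_1,\dots,\phi_{r_z}\in\mathbb R^m$ for the columns of its table. Their sum is the all-ones vector $\mathbf 1$.

In each case below a smaller system is constructed, with parameters $\theta'$ and defect $\operatorname{def}'$. Its undirected graph is a subgraph of $\Gamma$, so endpoints that were in different components remain so.

***Case 1: $z=A_s=B_s$.*** This pair contributes nothing to the defect. If $s=1$, the set in question is empty, which also settles $n=1$. Otherwise delete the pair and $z$, and use induction.

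***Case 2: $z=B_s\ne A_s$.*** Let $u\to z$ be the last edge of a d-connecting path from $A_s$. Replacing $(A_s,z)$ by $(A_s,u)$ gives a system in $G-z$. By induction, $\{\operatorname{def}'=e\}$ has codimension at least $\gamma_{n-1-s}(0,e)$. By (1) it suffices to show that the fibre over a point with $\operatorname{def}'=e<j$ has codimension at least $(j-e)j$.

Choose $\mathbf c$ attaining the minimum in $\operatorname{def}'$. The matrices $Q_i(\mathbf c)$ with $i<s$ are unchanged, so $\operatorname{def}\ge j$ requires $\operatorname{rank}Q_s(\mathbf c)\le r-j$.

Let $K$ be the matrix $P(A_s,\mathit{parents}(z)\mid\mathbf c)$. Its rank $k$ is at least $r-e$, because the columns of $P(A_s,u\mid\mathbf c)$ are sums of its columns. The columns of $Q_s(\mathbf c)$ are the vectors $K\phi_t$, and their sum is $K\mathbf 1\ne0$.

In the column space of $K$ modulo $K\mathbf 1$, the first $r_z-1$ of these vectors form a $(k-1)\times(r_z-1)$ matrix. This matrix must have rank at most $r-j-1$. It is a surjective linear function of $(\phi_1,\dots,\phi_{r_z-1})$. By (D3), the codimension is at least

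$$(k-r+j)(r_z-r+j)\ge(j-e)j.$$

Up to relabeling, the remaining cases have $z\in\mathbf C$. Put $\mathbf C'=\mathbf C\setminus\{z\}$.

***Case 3: every pair is d-connected given $\mathbf C'$.*** The same pairs form a system given $\mathbf C'$ in $G-z$. By induction, $\{\operatorname{def}'\ge j\}$ already has the required codimension, so consider only $\theta'$ with $\operatorname{def}'<j$.

Regard $\phi\in\mathbb R^m$ as a function of the parents of $z$. Let $X_{\theta'}$ be the set of $\phi$ such that, for every $\mathbf c'$, some $i$ makes the matrix

$$(a,b)\mapsto \mathrm E\big[\phi\cdot 1\{A_i=a,\ B_i=b,\ \mathbf C'=\mathbf c'\}\big]$$

have rank at most $r-j$. This is a real algebraic set, closed under scalar multiplication. It does not contain $\mathbf 1$, since $\operatorname{def}'<j$. Moreover, $\operatorname{def}\ge j$ holds exactly when every $\phi_t$ lies in $X^+_{\theta'}=X_{\theta'}\cap(0,1)^m$.

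Let $\Sigma_k$ be the set of these $\theta'$ for which $X^+_{\theta'}$ has codimension $k$. Only finite $k\ge1$ need be considered. Witnesses given $\mathbf C'$ in $G-z$ are also witnesses given $\mathbf C$ in $G$, and together they have at most $n-1-s$ edges. Lemma 10, with the value of $z$ fixed at 1, bounds the codimension of $\{\theta:\phi_1\in X^+_{\theta'}\}$. By (D1),

$$
\operatorname{codim}\Sigma_k+k\ge\gamma_{n-1-s}(0,j-1).\tag{4}
$$

Fix $\theta'\in\Sigma_k$, and let $\Omega$ be the fibre of $\{\operatorname{def}\ge j\}$, in the coordinates $\Phi=(\phi_1,\dots,\phi_{r_z-1})$. The map

$$(0,1)\times\Omega\to(X^+_{\theta'})^{r_z-1},\qquad(\lambda,\Phi)\mapsto\lambda\Phi$$

is finite-to-one. Indeed, a preimage of $(\phi'_t)$ must satisfy $\mathbf 1-\lambda^{-1}\sum_t\phi_t'\in X_{\theta'}$, and a line through $\mathbf 1$ meets $X_{\theta'}$ in finitely many points. Thus $\Omega$ has codimension at least $(r_z-1)k+1\ge dk+1$.

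By (4), the part of $\{\operatorname{def}\ge j\}$ over $\Sigma_k$ has codimension at least

$$\gamma_{n-1-s}(0,j-1)+(d-1)k+1\ \ge\ \gamma_{n-1-s}(0,j-1)+d\ \ge\ \gamma_{n-s}(0,j).$$

The last step uses (1) and $\gamma_1(j-1,j)=j\le d$.

***Case 4: some pair, say $(A,B)=(A_s,B_s)$, is d-separated given $\mathbf C'$.***

*Step 1: cutting the path.* Choose witnesses given $\mathbf C$. The witness of $(A,B)$ must contain $z$, as the end of the tail of a collider $D$. The other witnesses avoid $z$, so they are witnesses given $\mathbf C'$.

Form $H'$ and $\Gamma'$ from $\mathbf C'$ and the same endpoints, and put $n'=|H'|<n$. By (S2), $A$ and $B$ lie in different components of $\Gamma'$. Hence $D\notin H'$, since otherwise the whole path would lie in $H'$ and would connect them.

Take the longest directed subpath that enters $D$ from the side of $A$. Its first vertex is an ancestor of $A$ or of another collider, so it lies in $H'$. Let $u$ be the last vertex of this subpath in $H'$. Define $w$ in the same way on the side of $B$. The pieces of the path from $A$ to $u$ and from $w$ to $B$ are d-connecting given $\mathbf C'$. Replacing $(A,B)$ by $(A,u)$ and $(w,B)$ therefore gives a system of $s+1$ pairs on $H'$.

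By induction, $\{\operatorname{def}'=e\}$ has codimension at least $\gamma_{n'-s-1}(0,e)$. By (1) it suffices to show that the fibre over a point with $\operatorname{def}'=e<j$ has codimension at least $\gamma_{n-n'+1}(e,j)$. Fix such a point and a value $\mathbf c'$ attaining its defect.

*Step 2: the condition on the fibre.* The vertex $z$ has no children, and its parents outside $\mathbf C$ lie in the component of $A$ in $\Gamma$. So, given $\mathbf c'$, conditioning on $z$ does not change the matrices of the other pairs. Hence $\operatorname{def}\ge j$ requires $\operatorname{rank}Q_s(\mathbf c',z=t)\le r-j$ for every $t$.

Define

$$\Lambda(\phi)(a,b)=\mathrm E[\phi\mid A=a,\ B=b,\ \mathbf c'].$$

Since $A$ and $B$ are independent given $\mathbf c'$, Bayes' rule shows that $Q_s(\mathbf c',z=t)$ has the same rank as $\Lambda(\phi_t)$. Put $\bar\Lambda=\Delta_A\Lambda\Delta_B^{\mathsf T}$, where $\Delta_v$ is the $(r_v-1)\times r_v$ matrix that subtracts the last coordinate from each of the others.

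Let $\eta$ denote the tables of the vertices outside $H'\cup\{z\}$. The matrix $\Lambda(\phi)$ is polynomial in $\eta$ and linear in $\phi$. We now allow complex $\eta$ with row sums one, and complex $\phi$. The matrix $\Lambda(\mathbf 1)$ remains the all-ones matrix. In the space of all $(\eta,\phi_1,\dots,\phi_d)$, set

$$
\begin{aligned}
Z&=\{\operatorname{rank}\Lambda(\phi_t)\le r-j\ \text{ for all }t\in[d]\},\\
Z_i&=\{\operatorname{rank}\bar\Lambda(\phi_t)\le d-i\ \text{ for all }t\in[d]\}\qquad(0\le i\le d).
\end{aligned}
$$

By (D2) it is enough to prove $\operatorname{codim}Z\ge\gamma_{n-n'+1}(e,j)$.

*Step 3: the sets $Z_i$.* We show that

$$
\operatorname{codim}Z_i\ge\gamma_{n-n'}(e,i).\tag{5}
$$

Let there be $p$ vertices of the path strictly between $u$ and $D$, $q$ vertices strictly between $w$ and $D$, and $\ell$ vertices in the tail of $D$. All lie outside $H'$, so $p+q+\ell\le n-n'$. Perturb the tables of these vertices as in Lemma 10, except that the indices for $u$ and $w$ now range over all of their states. By (D1) and Lemma 6, we may work in one slice and pass to the part of degree $p+q+\ell$.

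In that part, the factors of the perturbed vertices depend only on those vertices, $u$ and $w$. The other vertices outside $H'$ sum out to one, in reverse topological order. By (S1),

$$P(u,w\mid A,B,\mathbf c')=P(u\mid A,\mathbf c')\,P(w\mid B,\mathbf c').$$

The leading part of $\bar\Lambda(\phi_t)$ is therefore the expression (3) with

$$T_y\psi=R\,\psi\,S^{\mathsf T},\qquad R=R_0\,\delta_1\cdots\delta_p,\qquad S=S_0\,\delta'_1\cdots\delta'_q .$$

Here $\delta_h$ and $\delta'_h$ are the arrays along the two directed paths into $D$. The matrices $\psi_1,\dots,\psi_d$ form the array of $D$, and $Y_2,\dots,Y_\ell$ are the arrays of the rest of its tail. The fixed matrices are $R_0=\Delta_AP(u\mid A,\mathbf c')$ and $S_0=\Delta_BP(w\mid B,\mathbf c')$. Each has rank at least $r-e-1=d-e$.

Let $e'$ be the least nonnegative integer such that $R$ and $S$ both have rank at least $d-e'$. By Lemma 7 with $X=\{0\}$, the $(\delta,\delta')$ giving a particular $e'$ have codimension at least $\gamma_{p+q}(e,e')$. This is enough if $e'\ge i$.

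If $e'<i$, let $X$ be the cone of matrices of rank at most $d-i$. By (D3),

$$\operatorname{rk}_XT_y=(\operatorname{rank}R-d+i)(\operatorname{rank}S-d+i)\ge i-e'.$$

Lemma 7 and (2) then confine $(\psi,Y)$ to codimension at least $\gamma_\ell(e'+d-i,d)\ge\gamma_\ell(e',i)$. Now (1) gives (5).

*Step 4: from the $Z_i$ to $Z$.* For fixed $\eta$, put

$$X=\{\phi:\operatorname{rank}\Lambda(\phi)\le r-j\},\qquad X_i=\{\phi:\operatorname{rank}\bar\Lambda(\phi)\le d-i\}.$$

The fibres of $Z$ and $Z_i$ are $X^d$ and $X_i^d$, and $X\subseteq X_{j-1}$.

Subtract the last row of $\Lambda(\phi)$ from the other rows, and then the last column from the other columns. The result is $\bar\Lambda(\phi)$ bordered by one row and one column. Replacing $\phi$ by $\phi+\mu\mathbf 1$ adds $\mu$ to the corner entry and changes nothing else.

If $\phi\in X\setminus X_j$, then $\bar\Lambda(\phi)$ has a nonzero minor of order $r-j$. The corresponding bordered minor is a nonconstant affine function of $\mu$ that vanishes at $\mu=0$. So $\phi+\mu\mathbf 1\notin X$ for $\mu\ne0$. It follows that $(\mu,\phi)\mapsto\phi+\mu\mathbf 1$ is an injection of $\mathbb C\times(X\setminus X_j)$ into $X_{j-1}$. Hence

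$$\operatorname{codim}X\ge\min\{\operatorname{codim}X_j,\ \operatorname{codim}X_{j-1}+1\}.$$

Partition the space of $\eta$ according to these three codimensions. By (D1), (5) and (1),

$$
\begin{aligned}
\operatorname{codim}Z&\ge\min\{\operatorname{codim}Z_j,\ \operatorname{codim}Z_{j-1}+d\}\\
&\ge\min\{\gamma_{n-n'}(e,j),\ \gamma_{n-n'}(e,j-1)+j\}\\
&\ge\gamma_{n-n'+1}(e,j).
\end{aligned}
$$

This completes Case 4 and the induction. □

### 6.6 Codimension and the completeness of d-separation

**Proof of Theorem 3** — At an unfaithful point, some sets $\mathbf A$ and $\mathbf B$ are d-connected but independent given $\mathbf C$. The same is then true of some $A\in\mathbf A$ and $B\in\mathbf B$. This pair is a system with $s=1$. All of its matrices have rank one, so its defect is $d$.

By Lemma 11, each such triple $(A,B,\mathbf C)$ contributes a set of codimension at least $\gamma_{n-1}(0,d)=\kappa(n,r)$. There are finitely many triples. □

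**Proof of Theorem 4** — The table of $V_{i+1}$ acts on the $d$-dimensional space of row vectors with sum zero. Call this linear map $K_i$. The map from tables with row sums one to the $K_i$ is affine and surjective, and it sends the uniform table to zero. The statement $V_1\perp\!\!\!\perp V_n$ holds exactly when $K_1\cdots K_{n-1}=0$.

Choose a sequence $(e_i)$ attaining $\gamma_{n-1}(0,d)$, and require $\operatorname{rank}(K_1\cdots K_i)=d-e_i$ for every $i$. Given the earlier matrices, this asks that the restriction of $K_i$ to a space of dimension $d-e_{i-1}$ have rank $d-e_i$. By (D3), that condition has codimension $(e_i-e_{i-1})e_i$. By (D1), the whole set has codimension $\kappa(n,r)$.

The corresponding set of tables is invariant under dilation about the uniform tables, so its dimension is attained inside $\Theta$. This bounds both codimensions from above, and Theorem 3 bounds them from below. □

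**Proof of Theorem 5** — The shifts that meet $U$ form the image of $U\times[0,1]^k$ under the Lipschitz map $(\theta,t)\mapsto\theta-f(t)$. By Theorem 3, this image has Hausdorff dimension less than $\dim\Theta$, so it has measure zero.

For the chain, Theorem 4 shows that $U$ contains a smooth manifold of codimension $\kappa(n,r)$. Let $f$ parameterize a small cube of complementary dimension, centered on this manifold and transverse to it. By the inverse function theorem, the image above contains a neighborhood of zero. □

**Proof of Theorem 2** — By Theorem 3, $U$ is a finite union of manifolds of dimension less than $\dim\mathcal M$. So $U\cap\mathcal M$ has surface measure zero, and $\mathcal M$ contains a faithful point. A sentence that is true at that point is derivable, by induction on the sentence. Conversely, every derivable sentence is true throughout $\mathcal M$, because d-separation is sound.

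For the chain, the set on which $V_1\perp\!\!\!\perp V_n$ is semialgebraic and has codimension $\kappa(n,r)$ by Theorem 4. It therefore contains a nonempty smooth submanifold of that codimension. □
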